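\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ball}{\mathrm{ball}}
\newcommand{\opt}{\mathrm{opt}}

\title{$k$-Median with Many Quotas: the Threshold is $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-median with quotas, the facilities belong to groups, and each group has a lower and an upper bound on the number of its open facilities. The number of groups is arbitrary, and each facility lies in at most $\Delta$ of them. Already for $\Delta=2$, no finite ratio is possible if the quotas must hold exactly, unless $\mathrm{P}=\mathrm{NP}$. We determine the best possible ratio when a small additive violation is allowed.

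We give a randomized polynomial-time $(2+\eps)$-approximation that opens at most $k$ facilities and violates every quota by at most $O_\eps(\Delta)$. We also prove that the ratio $2-\eps$ is NP-hard, even if $\Delta=2$ and every quota may be violated by $n^{1/3}$. Thus the factor $2$ of the iterative randomized rounding of Byrka et al., which has since been beaten for plain $k$-median, is optimal in the presence of quotas.

The algorithm follows from a Beck--Fiala theorem for clustering. Every fractional solution can be rounded so that all marginals are preserved, every client pays at most $2+\eps$ times its fractional cost in expectation, and any number of column-sparse linear constraints are preserved up to an additive constant with probability one.
\end{abstract}

\section{Introduction}

The $k$-median problem asks for $k$ facilities from a set $F$ that minimize the total distance from the clients in $C$ to their nearest open facility. Often the number $k$ is only one of many requirements. Servers come in types with limited stock, and representatives of a data set must be balanced across several attributes.

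We model this by groups $G_1,\dots,G_m\subseteq F$ with \emph{quotas} $a_g\le |O\cap G_g|\le b_g$ on the set $O$ of open facilities. We write $\Delta\ge1$ for an upper bound on the number of groups that contain any one facility. For example, $\Delta$ attributes give $\Delta$ partitions of $F$. The number $m$ is part of the input, and $n=|F|+|C|$.

Some violation of the quotas is unavoidable when $\Delta\geq 2$. Take an instance of three-dimensional matching. Create an isolated client for each element of the first side, with one co-located facility for each triple containing it. Group the facilities by their second and by their third elements, with upper bounds $1$. The optimum is zero exactly when a perfect matching exists. We therefore allow an additive violation that does not depend on $n$, $m$ or the sizes of the quotas, and ask for the best ratio.

\subsection{Previous results}

\paragraph{$k$-median.}
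Cohen-Addad et al.~\cite{CGLSS} obtained a $(2+\eps)$-approximation. Byrka, Guo, Hu, Li, Wan and Wang~\cite{BGH} reached the same ratio by iterative randomized rounding of the standard LP, and their algorithm is our starting point. The factor $2$ was then improved in~\cite{Buhai,BGH2}, and a preprint of OpenAI~\cite{OAI} announces $1+2/e+\eps$. The roundings in~\cite{BGH,BGH2} control one linear function, the number of open facilities, up to an additive constant. A reduction of Li and Svensson~\cite{LS} removes the surplus.

\paragraph{Quotas.}
Disjoint groups with upper bounds form a special case of matroid median. That problem has ratios $16$~\cite{KKNSS}, $9$~\cite{CL}, $8$~\cite{Swamy} and $7.081$~\cite{KLS}, without violation. Overlapping groups were studied by Thejaswi, Ordozgoiti and Gionis~\cite{TOG}, who showed that exact quotas make the problem inapproximable. For an unbounded number of groups, we know of no published polynomial-time ratio below $7.081$, even with constant additive violation.

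\paragraph{Hardness of approximation.}
Jain, Mahdian and Saberi~\cite{JMS} showed that $k$-median is hard to approximate below $1+2/e$. A star shows that the standard LP has integrality gap at least $2$, but this example disappears when one extra facility is allowed~\cite{LS}.

\subsection{Our results}

For a fractional opening $y$, let $\cost_y(j)$ be the cost of assigning client $j$ to its nearest unit of $y$. Our main tool is the following.

\begin{theorem}\label{thm:round}
For every $\eps\in(0,1/2)$ there are $K=(1/\eps)^{O(1)}$ and a randomized polynomial-time algorithm with the following guarantee. Given $y\in[0,1]^F$ with $\sum_f y_f\ge1$, and a rational $m\times F$ matrix $A$ whose columns have $\ell_1$-norm at most $1$, it outputs $O\subseteq F$ such that
\begin{enumerate}
\item[(a)] $\Pr[f\in O]=y_f$ for every $f\in F$;
\item[(b)] $\E[d(j,O)]\le(2+\eps)\cost_y(j)$ for every $j\in C$;
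\item[(c)] $\|A(\one_O-y)\|_\infty\le K$ with probability one.
\end{enumerate}
\end{theorem}

The entries of $A$ may be weights of either sign, so the theorem also covers budgets and proportionality constraints. For quotas we obtain

\begin{theorem}\label{thm:alg}
For every fixed $\eps\in(0,1/2)$, a randomized polynomial-time algorithm finds, with high probability, a set of at most $k$ facilities that costs at most $(2+\eps)\opt$ and violates each quota by at most $(1/\eps)^{O(1)}\Delta$. Here $\opt$ is the least cost of at most $k$ facilities that meet all quotas exactly.
\end{theorem}

The ratio cannot be improved, even with a far larger violation.

\begin{theorem}\label{thm:hard}
For every $\eps\in(0,1)$ it is NP-hard to find a solution that costs at most $(2-\eps)\opt$ and violates each quota by at most $n^{1/3}$. This holds for $\Delta=2$, with upper bounds only.
\end{theorem}

\begin{theorem}\label{thm:gap}
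For disjoint groups, the integrality gap of the standard LP is at least $2$, even if the integral solution may violate each quota by $n^{1/3}$.
\end{theorem}

For disjoint groups, then, the factor $2$ is optimal relative to the LP, but we do not prove that it is NP-hard to beat. We also do not improve the ratio for matroid median without violation, or determine the integrality gap of $k$-median with exactly $k$ facilities. We have not optimized the exponent in $K$.

\subsection{Further related work}

\paragraph{Discrepancy and dependent rounding.}
Property (c) alone follows from the theorem of Beck and Fiala~\cite{BF}. Bansal~\cite{Bansal} combined such guarantees with exact marginals and concentration. Concentration does not give (b), since a client may be arbitrarily far from everything outside its nearest unit of opening. Near-independence of small sets of variables in dependent rounding was used for $k$-median in~\cite{BPRST}.

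\paragraph{Approximation in FPT time.}
If the running time may depend arbitrarily on $k$ and on the number of constraints, the ratio $1+2/e+\eps$ is achievable under diversity constraints~\cite{TGOO} and under matroid and knapsack constraints~\cite{FPT}. The instances in Theorem~\ref{thm:hard} have large $k$.

\subsection{Overview of the techniques}

\paragraph{The obstacle.}
In~\cite{BGH}, each fractional facility lists its nearest unit of opening and is closed when a member of its list opens. One opening can therefore close an unbounded amount of mass. With a single constraint this is repaired by forcing a constant number of facilities to open. With many groups the repair fails: each group may need its own forced facilities, and all of these may belong to one other group.

\paragraph{Bounded loads.}
We split facilities into tokens, as in~\cite{BGH2}, and let each token close only a constant number of tokens near it. This can make the lists reach much farther. But if a token $p$ may not close a token $i$, then many tokens lie within distance $d(p,i)$ of $p$, and one of them opens with probability close to one. A client that uses both $p$ and $i$ can count on this facility from the start. Our key inequality, Lemma~\ref{lem:drift}, shows that this pays for the changed lists with no loss in the factor $2$.

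\paragraph{Balancing all constraints at once.}
The modified algorithm has a constant number of iterations, and each random choice affects a constant number of facilities. We color the choices so that the conditional expectation of every constraint is additive over each color class. We then sample one class at a time by the Beck--Fiala method. Refining the coloring at random keeps any two choices almost independent, which is all that the cost analysis needs.

\paragraph{Preprocessing.}
Tokens require openings that are multiples of a constant. Our filtering and our three types of clients are adapted from~\cite{BGH}. The delicate case is a cluster whose mass is slightly less than one. We either fill such a cluster or, with small probability, reduce its mass to $3/4$.

\paragraph{Hardness.}
A closed leaf of a star pays $1$ if the center is open and $2$ otherwise. Two partitions can force many stars to close their leaves consistently. This turns the star example into a reduction from Label Cover.

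\section{Preliminaries}

Let $d$ be a metric on $F\cup C$, where distinct points may be at distance zero. The cost of $O\subseteq F$ is $\sum_{j\in C}d(j,O)$. We assume that the quotas can be met by a nonempty set of at most $k$ facilities. The standard relaxation is
\begin{align*}
\min\quad&\textstyle\sum_{f,j}d(j,f)\,x_{fj}\\
\text{s.t.}\quad&y(F)\le k,\qquad a_g\le y(G_g)\le b_g&&\forall g,\\
&\textstyle\sum_f x_{fj}=1,\qquad 0\le x_{fj}\le y_f\le 1&&\forall f,j.
\end{align*}
We write $w(S)=\sum_{f\in S}w_f$, $(a)_+=\max\{a,0\}$ and $\ball(j,r)=\{f\in F:d(j,f)\le r\}$.

For each client $j$, fix an ordering of $F$ by distance from $j$. Given $w\in[0,1]^F$ with $w(F)\ge1$, let $P_w(j)$ be the shortest prefix of mass at least $1$. Its mass is less than $2$. Let $\rho_w(j)$ be the distance to its last facility. The optimal assignment of $j$ equals $w$ on all but the last facility of $P_w(j)$, and puts the remainder on the last one. Its cost is
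\begin{equation}\label{eq:integral}
\cost_w(j)=\int_0^\infty\bigl(1-w(\ball(j,r))\bigr)_+\,dr.
\end{equation}
For the input vector $y$, we denote this assignment by $x^j$, and put $c_j=\cost_y(j)$ and $\rho_j=\rho_y(j)$.

We assume $\eps\le1/24$ and prove the ratio $2+O(\eps)$, which suffices after rescaling $\eps$. Let $N$ be the smallest power of two with $N\ge\eps^{-16}$. The \emph{discrepancy} of a step from $w$ to $w'$ is $\|A(w'-w)\|_\infty$. Note that $\|Aw\|_1\le\|w\|_1$ for all $w$.

\paragraph{Organization.}
Section~\ref{sec:sample} gives the sampling tool, and Section~\ref{sec:pre} the preprocessing. Section~\ref{sec:alg} describes the iterative rounding. Section~\ref{sec:cost} bounds its cost and completes the proof of Theorem~\ref{thm:round}. Section~\ref{sec:lower} proves the lower bounds. Theorem~\ref{thm:alg} is derived in Appendix~\ref{sec:k}.

\section{Sampling with bounded discrepancy}\label{sec:sample}

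Let $(X_v)$ be finitely many random variables, each with a prescribed law of finite support. We are free to choose their joint law. The first lemma is a standard randomized form of the argument in~\cite{BF}.

\begin{lemma}\label{lem:bf}
Suppose that $\xi_v(X_v)\in\R^m$ has mean zero and always has $\ell_1$-norm at most $\beta$. In polynomial time we can sample the variables so that each has its prescribed law and $\|\sum_v\xi_v(X_v)\|_\infty\le2\beta$ always holds.
\end{lemma}

\begin{proof}
Maintain a law $\pi_v$ for each $v$, initially the prescribed one. Call a pair $(v,a)$ live if $0<\pi_v(a)<1$, and let $s>0$ be the number of live pairs. Call row $r$ heavy if $\sum_{(v,a)\text{ live}}|\xi_v(a)_r|>2\beta$. Fewer than $s/2$ rows are heavy, and at most $s/2$ variables have live pairs. Hence some nonzero change of the live probabilities preserves each sum $\sum_a\pi_v(a)$ and each heavy row of $\sum_{v,a}\pi_v(a)\xi_v(a)$.

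Move in this direction or its opposite until a live probability becomes zero, choosing the sign so that the expected move is zero. Repeat until no pair is live. Each $\pi_v$ is a martingale, so the laws are preserved. A row of the sum stays zero while it is heavy, and afterwards changes by at most $2\beta$ in total.
\end{proof}

We need the same guarantee for functions of several variables.

\begin{lemma}\label{lem:sample}
Let $g_1,g_2,\dots$ be finitely many $\R^m$-valued functions, where $g_q$ depends only on a set $V_q$ of variables. Let $\bar g_q$ be its mean when the variables are independent. Suppose that
\[
\sum_{q:\,v\in V_q}\max\|g_q\|_1\le\beta\quad\text{for every }v,
\]
and that we are given a coloring of the variables with $\chi$ colors in which no $V_q$ contains a color twice. For every integer $Q\ge1$ we can sample the variables so that
\begin{enumerate}
\item[(i)] $\|\sum_q(g_q-\bar g_q)\|_\infty\le4\beta\chi Q$ always holds;
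\item[(ii)] each variable has its prescribed law, and the variables of each $V_q$ are independent;
\item[(iii)] the joint law of any two variables is a mixture of their product law, with weight at least $1-1/Q$, and another law with the same marginals.
\end{enumerate}
This takes polynomial time if conditional means of the $g_q$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Give each variable an independent uniform second color from $\{1,\dots,Q\}$, and process the resulting $\chi Q$ classes in order. Track the mean of $\sum_qg_q$ when the sampled variables are fixed and the others are independent.

Each $V_q$ meets the current class at most once. So sampling the class changes the tracked vector by $\sum_v\xi_v(X_v)$, where $\xi_v$ collects the changes for those $q$ with $v\in V_q$. Each $\xi_v$ has mean zero and $\ell_1$-norm at most $2\beta$. Sampling the class by Lemma~\ref{lem:bf} changes the tracked vector by at most $4\beta$ in each row, which proves (i).

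Given the coloring and all earlier classes, each variable has its prescribed law. Thus, given the coloring, variables from pairwise distinct classes are independent. This gives (ii). It also gives (iii), since two variables share a class with probability at most $1/Q$.
\end{proof}

In our applications, $g_q$ is either a function of one variable or a fixed vector times a product of indicators of single variables. Its conditional means are therefore easy to compute.

\section{Making the $y$ values integer multiples of $1/N$}\label{sec:pre}

We round $y$ to $y'$, and then $y'$ to a vector $z$ whose coordinates are multiples of $1/N$.

\subsection{Filtering to choose representatives}

While clients remain, select a remaining client $u$ with the smallest $c_u$, and remove every remaining $j$ with $d(j,u)\le2c_j/\eps$. We call $u$ the \emph{representative} of these clients. Let $D_u$ be the distance from $u$ to the nearest other representative, with $D_u=\infty$ if there is none. Then $c_u<\eps D_u/2$. There are two kinds of representatives.
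\begin{itemize}
\item If $\rho_u<D_u/2$, then $u$ is \emph{complete}. Put $B_u=P_y(u)$, and let $B_u^-$ be $B_u$ without its last facility. Thus $y(B_u^-)<1\le y(B_u)$.
\item Otherwise $u$ is \emph{deficient}. Put $B_u=\{f:d(u,f)<D_u/2\}$ and $h_u=1-y(B_u)>0$. Here $x^u=y$ on $B_u$, and $h_u\le2c_u/D_u<\eps$.
\end{itemize}
The sets $B_u$ are disjoint. Together with the sets $B_u^-$ they form a laminar family $\mathcal L$. A deficient representative is \emph{marked} if $h_u\le\eps^3$.

\subsection{Rounding $y$ to $y'$}

For each marked $u$, scale $y$ on $B_u$ by a common factor. With probability $4h_u$ the new mass is $3/4$, and we call $u$ \emph{reduced}. Otherwise the new mass is $1$. The expected mass is $1-h_u$, so the resulting vector $y'\in[0,1]^F$ has $\E[y']=y$.

We sample these choices by Lemma~\ref{lem:sample}, where the function for $u$ is $A$ applied to the restriction of $y'$ to $B_u$. We use $\beta=\chi=1$ and $Q=\lceil1/\eps\rceil$. The discrepancy is $O(1/\eps)$, and for distinct marked $u,u'$,
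\begin{equation}\label{eq:both}
\Pr[u'\text{ is reduced}\mid u\text{ is reduced}]\le4\eps^3+\eps.
\end{equation}

\subsection{Rounding $y'$ to $z$}

\begin{lemma}\label{lem:grid}
Given $y'$, we can sample $z\in\{0,1/N,\dots,1\}^F$ with $\E[z]=y'$ and discrepancy $O(1)$, such that
\begin{enumerate}
\item[(i)] $\lfloor Ny'(S)\rfloor\le Nz(S)\le\lceil Ny'(S)\rceil$ for every $S\in\mathcal L$;
\item[(ii)] $\E|z(S)-y'(S)|=O(\eps^4)$ for every $S\subseteq F$ with $y'(S)\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2(N|F|)\rceil$. First apply dependent rounding~\cite{Sri} along $\mathcal L$. It preserves expectations, and moves every coordinate and the mass of every set in $\mathcal L$ to a neighboring multiple of $2^{-L}$. This changes the vector by at most $1/N$ in $\ell_1$-norm.

We now remove one bit at a time, as in~\cite{LSV}, for $l=L,L-1,\dots,\log_2N+1$. Let $w$ be the current vector, and call a coordinate odd if it is an odd multiple of $2^{-l}$. Form as many pairs of odd coordinates as possible, first inside each $B_u^-$ and then inside each $B_u$. Leave the other odd coordinates single. Each pair and each single coordinate receives a fair sign $X$. A pair changes by $(2^{-l}X,-2^{-l}X)$, and a single coordinate by $2^{-l}X$. The mass of a set in $\mathcal L$ changes only if it is an odd multiple of $2^{-l}$, and then only by $2^{-l}$. This proves (i).

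Sample the signs by Lemma~\ref{lem:sample}, with $\beta=2^{1-l}$, $\chi=1$ and $Q=\lceil2^{l/2}\rceil$. The discrepancy is $O(2^{-l/2})$, which sums to $O(1)$. At most $\nu=2^lw(S)$ signs affect $w(S)$, and any two satisfy $|\E[XX']|\le1/Q$. Given $w$, the expected absolute change in $w(S)$ is therefore at most
\[
2^{-l}\sqrt{\nu+\nu^2/Q}\le2^{-l/2}\sqrt{w(S)}+2^{-l/4}w(S).
\]
Since $\E[w(S)]\le2$, summing over $l$ gives $O(N^{-1/4})=O(\eps^4)$.
\end{proof}

\begin{claim}\label{clm:radius}
Let $w\in\{y,y',z\}$. If $u$ is deficient, then $\rho_w(u)\le3D_u/2$. If $j$ is any client and $u$ is its representative, then $\rho_w(j)\le R_j:=d(j,u)+3\rho_u$.
\end{claim}

\begin{proof}
Every $B_u$ has $w$-mass at least $3/4$, and at least $1$ if $u$ is complete. The latter gives $\rho_w(u)\le\rho_u$ for complete $u$. If $u$ is deficient, let $u'$ be the nearest other representative. Since $D_{u'}\le D_u$, the set $B_u\cup B_{u'}$ lies within distance $3D_u/2\le3\rho_u$ of $u$, and its mass exceeds $1$.
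\end{proof}

\subsection{Three types of clients}

A client $j$ with representative $u$ is \emph{concentrated} if $\rho_u>c_j/\eps^2$. In that case $d(j,u)<2\eps\rho_u$. We say that $j$ is of \emph{type 2} if it is concentrated and $u$ is complete, of \emph{type 3} if it is concentrated and $u$ is marked, and of \emph{type 1} otherwise.

\begin{claim}\label{clm:copy}
If $j$ is concentrated, then $\sum_fx^u_f\,d(j,f)\le(1+5\eps)c_j$.
\end{claim}

\begin{proof}
Put $\delta=d(j,u)$. If $x^u_f>x^j_f$, then $d(j,f)\le\rho_u+\delta$. If $x^j_f>x^u_f$, then $x^u_f<y_f$, so $d(j,f)\ge\rho_u-\delta$. Changing $x^j$ into $x^u$ thus moves mass at most $c_j/(\rho_u-\delta)$, at an extra cost of at most $2\delta$ per unit.
\end{proof}

If $u$ is complete, then $z(B_u^-)\le1\le z(B_u)$. Hence we may assign any client according to $z$ on $B_u^-$, and put the remainder on the last facility of $B_u$. Given $y'$, this assignment has mean $x^u$. So for every client $j$ and every complete $u$,
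\begin{equation}\label{eq:complete}
\E[\cost_z(j)\mid y']\le\textstyle\sum_fx^u_f\,d(j,f).
\end{equation}

\begin{lemma}\label{lem:types}
If $j$ is of type 1 or 2, then $\E[\cost_z(j)]\le(1+O(\eps))c_j$.
\end{lemma}

\begin{proof}
For type 2, combine \eqref{eq:complete} with Claim~\ref{clm:copy}.

Let $j$ be of type 1, and let $\mu$ be the total $x^j$-mass in the sets $B_{u'}$ with $u'$ marked. We claim that
\[
R_j\le12c_j/\eps^3\qquad\text{and}\qquad\mu R_j\le4c_j/\eps^2.
\]
If $j$ is not concentrated, then $R_j\le4c_j/\eps^2$, and both bounds follow. Otherwise $u$ is deficient and $h_u>\eps^3$, so $R_j\le4\rho_u\le6D_u\le12c_j/\eps^3$. In this case the marked sets lie outside $B_u$, at distance at least $D_u/2-d(j,u)\ge\rho_u/4$ from $j$. Hence $\mu\le4c_j/\rho_u$ and $\mu R_j\le16c_j$.

A marked $u'$ is reduced with probability at most $4\eps^3$, and then $j$ can keep three quarters of its assignment in $B_{u'}$. The lost mass can be reassigned within distance $R_j$. Therefore
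\[
\E[\cost_{y'}(j)]\le c_j+\eps^3\mu R_j\le(1+4\eps)c_j.
\]
Now fix $y'$ and put $S_r=\ball(j,r)\cap P_{y'}(j)$. Then
\[
\bigl(1-z(\ball(j,r))\bigr)_+\le\bigl(1-y'(\ball(j,r))\bigr)_++|z(S_r)-y'(S_r)|.
\]
Integrate over $r\in[0,R_j]$. By \eqref{eq:integral}, Claim~\ref{clm:radius} and Lemma~\ref{lem:grid}(ii), the expected cost increases by at most $O(\eps^4)R_j=O(\eps)c_j$.
\end{proof}

\section{Iterative rounding algorithm with bounded loads}\label{sec:alg}

Fix $z$, and set
\[
M=N^6,\qquad\eta=N^{-9},\qquad T=N^9.
\]
Place $Nz_f$ \emph{tokens} at each facility $f$. Initially all tokens are alive and no facility is open.

\subsection{Allowed pairs}

Go through the clients $a$ in nondecreasing order of $\rho_z(a)$, and select $P_z(a)$ if it is disjoint from all previously selected sets. We call the selected sets \emph{anchors}; this is the usual clustering step of LP rounding~\cite{STA}. The \emph{blocks} are the anchors and the single facilities outside them. Each block has fewer than $2N$ tokens.

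For each token $p$, let $\mathrm{Near}(p)$ be a fixed set of $M$ tokens nearest to $p$, or all tokens if there are fewer than $M$. We say that $p$ is \emph{allowed for} $i$ if $i\in\mathrm{Near}(p)$ or if $i$ and $p$ lie in the same block. This relation does not change during the algorithm. Each token is allowed for at most $M+2N\le2M$ tokens.

\subsection{One iteration}

Every alive token $i$ forms a list $\Lambda_i$ of exactly $N$ \emph{clocks}. The list consists of the $N$ nearest alive tokens that are allowed for $i$. Tokens at the facility of $i$, including $i$ itself, come first. If there are fewer than $N$ candidates, we pad the list with \emph{private} clocks, which occur in no other list.

When a clock $v$ \emph{fires}, every token $i$ with $v\in\Lambda_i$ is removed. If $v$ is a token, its facility also opens. All tokens at that facility list $v$, so they are all removed.

Two clocks \emph{conflict} if they occur in a common list. The number $\deg(v)$ of clocks in conflict with $v$ is at most $\Gamma=2MN=2N^7$. Each clock has a variable $X_v\in\{0,1,2\}$ with
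\[
\Pr[X_v\ne0]=2\eta,\qquad\Pr[X_v=2]=\eta(1-2\eta)^{-\deg(v)}.
\]
This is a valid law because $(1-2\eta)^\Gamma\ge1/2$. The clock $v$ fires if $X_v=2$ and all conflicting clocks have value $0$. Thus at most one clock of each list fires.

The \emph{current vector} equals $1$ at an open facility, and $1/N$ times the number of alive tokens elsewhere. Let $e_v$ be its change when only $v$ fires. Then $\|e_v\|_1\le1+2M/N\le M$, and the total change in the iteration is the sum of $e_v$ over the clocks that fire.

We sample the variables by Lemma~\ref{lem:sample}, with $g_v=\one[v\text{ fires}]\,Ae_v$ and $Q=1/\eta$. We may take $\beta=(\Gamma+1)M$, and a greedy coloring of the square of the conflict graph gives $\chi\le\Gamma^2+1$. Given the history, for distinct clocks $v,v'$ we have
\begin{equation}\label{eq:fire}
\Pr[v\text{ fires}]=\eta,\qquad
\Pr[v\text{ and }v'\text{ fire}]\le(2\eta)^2+2\eta/Q=6\eta^2.
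\end{equation}
In particular, each alive token is removed with probability exactly $N\eta$.

\subsection{The last step and the discrepancy}

After $T$ iterations we round the alive mass of each block. Lay out the alive masses of its facilities as consecutive half-open intervals on a line, and open the facilities whose intervals meet a uniformly random translate of $\mathbb Z$. This preserves marginals and opens at most two facilities. It opens at least one if the alive mass is at least $1$. The outcome of a block is one finitely supported variable, and we sample these variables by Lemma~\ref{lem:sample} with $\beta=2$ and $\chi=Q=1$. Let $O$ be the final set of open facilities.

\begin{lemma}\label{lem:basic}
Given $z$, we have $\E[\one_O]=z$. Moreover, we always have $\|A(\one_O-z)\|_\infty\le N^{O(1)}$, and $d(j,O)\le5\rho_z(j)$ for every client $j$.
\end{lemma}

\begin{proof}
In any iteration, each alive token contributes $+1$ to $\sum_ve_v$ at its facility through its own clock. It also contributes $-1/N$ there through each of the $N$ clocks in its list. So $\sum_ve_v=0$, and the current vector is a martingale. For the same reason $\sum_v\bar g_v=0$, so each iteration has discrepancy at most $4\beta\chi Q=N^{O(1)}$. There are $N^9$ iterations, and the last step has discrepancy at most $8$.

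Put $\rho=\rho_z(j)$. Some anchor $P_z(a)$ meets $P_z(j)$ and has $\rho_z(a)\le\rho$. It has diameter at most $2\rho$ and lies within distance $3\rho$ of $j$. If none of its tokens is removed, the last step opens one of its facilities. Otherwise consider the first iteration in which one of its tokens, say $i$, is removed. At the start of that iteration, the anchor has at least $N$ alive tokens, all allowed for $i$. Hence $\Lambda_i$ consists of tokens within distance $2\rho$ of $i$, and the facility of one of them opens.
\end{proof}

Together with Section~\ref{sec:pre}, this proves parts (a) and (c) of Theorem~\ref{thm:round}.

\section{Analysis of the connection cost}\label{sec:cost}

Fix $z$ and a client $j$. Write $\rho=\rho_z(j)$ and $d_i=d(j,i)$, and let $F_j$ be a set of $N$ tokens nearest to $j$.

\begin{lemma}\label{lem:cost}
For every $\tau\in(0,\infty]$,
\[
\E\bigl[\min\{d(j,O),\tau\}\mid z\bigr]\le\frac1N\sum_{i\in F_j}\min\{2d_i,\tau\}+\frac{15\rho}{N^2}.
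\]
\end{lemma}

Since $\cost_z(j)\ge\rho/N$, the case $\tau=\infty$ gives
\begin{equation}\label{eq:two}
\E[d(j,O)\mid z]\le(2+\eps)\cost_z(j).
\end{equation}

\subsection{Setup for the potential argument}

Let $r$ be the smallest radius around $j$ that contains $M$ of the initial tokens, with $r=\infty$ if there are fewer than $M$. Let $O_t$ be the set of open facilities after $t$ iterations. The \emph{backup distance} of $j$ is
\[
b_t=\min\{\tau,\ 5\rho,\ r,\ d(j,O_t)\}.
\]
The term $r$ anticipates a facility that is very likely to open. For $S\subseteq F_j$ define
\[
\Psi(S,b)=\sum_{i\in S}\min\{2d_i,b\}+(N-|S|)\,b.
\]
Up to scaling, this is the potential of~\cite{BGH}. It is nondecreasing in $b$, and it does not increase when $S$ grows. Let $\Psi_t$ be its value at $b_t$ and at the set of tokens of $F_j$ that are alive after $t$ iterations.

\subsection{Bounding the change in one iteration}

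Fix the history of the first $t$ iterations. Put $b=b_t$, let $S$ be the set of alive $i\in F_j$ with $2d_i<b$, and put $s=|S|$. Then $\Psi_t=\Psi(S,b)$. The restriction to allowed pairs enters the analysis only through the following fact.

\begin{claim}\label{clm:crowd}
If $i,p\in S$ and $p$ is not allowed for $i$, then $b\le2d_p+d_i$.
\end{claim}

\begin{proof}
Since $i\notin\mathrm{Near}(p)$, there are $M$ initial tokens within distance $d(p,i)\le d_p+d_i$ of $p$. Hence $b\le r\le2d_p+d_i$.
\end{proof}

Call a clock \emph{relevant} if it occurs in $\Lambda_i$ for some $i\in S$. There are at most $N^2$ relevant clocks, and they include all of $S$. For a relevant clock $v$, put
\[
\delta_v=\Psi\bigl(\{i\in S:v\notin\Lambda_i\},\ \min\{b,d_v\}\bigr)-\Psi(S,b),
\]
where $d_v=\infty$ if $v$ is private.

\begin{lemma}\label{lem:drift}
The sum of $\delta_v$ over all relevant clocks is at most $0$.
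\end{lemma}

\begin{proof}
For $i\in S$, let $U_i=S\setminus\Lambda_i$. If $p\in S$ fires, the backup distance becomes $d_p$, so
\begin{equation}\label{eq:inside}
\delta_p=\sum_{i\in S}(d_p-2d_i)-(N-s)(b-d_p)-\sum_{i\in S:\,p\in U_i}(d_p-2d_i)_+.
\end{equation}
For a relevant clock $v\notin S$,
\[
\delta_v\le\sum_{i\in S:\,v\in\Lambda_i}\bigl(\min\{b,d_v\}-2d_i\bigr).
\]
Suppose that some $p\in U_i$ is allowed for $i$. Then every $v\in\Lambda_i$ is a token with $d(i,v)\le d(i,p)$, so $d_v-2d_i\le d_p$. Each term for $i$ in the last sum is therefore at most
\[
\ell_i:=\min\Bigl(\{b-2d_i\}\cup\{d_p:p\in U_i\text{ is allowed for }i\}\Bigr).
\]
The list $\Lambda_i$ has $N-s+|U_i|$ clocks outside $S$. Hence the terms for $i$ total at most $(N-s)(b-2d_i)+|U_i|\ell_i$. The first summand is cancelled by the middle term of \eqref{eq:inside} for $p=i$. Also $\sum_{i,p\in S}(d_p-2d_i)=-\sum_{i,p\in S}d_p$. It follows that
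\[
\sum_v\delta_v\le\sum_{i,p\in S}q(i,p),\qquad
q(i,p):=\one[p\in U_i]\bigl(\ell_i-(d_p-2d_i)_+\bigr)-d_p.
\]
Clearly $q(i,p)\le0$ if $p\notin U_i$ or if $p$ is allowed for $i$. If $p$ is not allowed for $i$, Claim~\ref{clm:crowd} gives
\begin{equation}\label{eq:forbidden}
\ell_i\le b-2d_i\le2d_p-d_i.
\end{equation}

Split $S$ into $I=\{i\in S:3d_i<b\}$ and $J=S\setminus I$. By Claim~\ref{clm:crowd}, any two tokens of $I$ are allowed for each other. Let $I_0=\{i\in I:I\subseteq\Lambda_i\}$. We distinguish five kinds of pairs $(i,p)$.
\begin{enumerate}
\item $i\in J$, $p\in I$. If $p$ is not allowed for $i$, then \eqref{eq:forbidden} and $d_p<d_i$ give $\ell_i\le d_p$. So $q(i,p)\le0$.
\item $i\in I\setminus I_0$, $p\in S$. If $p\in I$, then it is allowed for $i$. Moreover $U_i$ contains a token of $I$, so $\ell_i<b/3\le d_p$ for $p\in J$. In both cases $q(i,p)\le0$.
\item $i,p\in J$. Since $b-2d_i>0$, we have $q(i,p)\le b-2d_i-d_p$. These pairs contribute at most $-|J|\sum_{p\in J}(3d_p-b)\le 0$.
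\item $i\in I_0$, $p\in I$. Here $q(i,p)=-d_p$. These pairs contribute at most $-|I_0|\sum_{i\in I_0}d_i\le 0$.
\item $i\in I_0$, $p\in J$. We claim that $q(i,p)\le\min\{3d_p-b,\,d_i\}$. The right side is nonnegative, so we may assume that $p$ is not allowed for $i$. Then \eqref{eq:forbidden} gives
\[
q(i,p)\le d_p-d_i-(d_p-2d_i)_+=\min\{d_p-d_i,\,d_i\},
\]
and $d_p-d_i\le3d_p-b$ by Claim~\ref{clm:crowd}.
\end{enumerate}
The pairs of the fifth kind contribute at most
\[
\min\Bigl\{|I_0|\sum_{p\in J}(3d_p-b),\ \ |J|\sum_{i\in I_0}d_i\Bigr\}.
\]
If $|I_0|\le|J|$, this is cancelled by the third kind. Otherwise it is cancelled by the fourth.
\end{proof}

\subsection{Wrapping up for type-1 and type-2 clients}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $Y$ be the number of relevant clocks that fire in iteration $t+1$. Other clocks remove no token of $S$, and can only decrease the backup distance. All values of $\Psi$ that occur lie in $[0,5N\rho]$. Therefore
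\[
\Psi_{t+1}-\Psi_t\le\sum_{v\text{ relevant}}\one[v\text{ fires}]\,\delta_v+5N\rho\,(Y+1)\one[Y\ge2].
\]
We have $(Y+1)\one[Y\ge2]\le3\binom Y2$, and $\E\binom Y2\le3N^4\eta^2$ by \eqref{eq:fire}. By Lemma~\ref{lem:drift}, the expected increase is at most $45N^5\eta^2\rho$. Summing over the $T=1/\eta$ iterations gives
\[
\frac{\E[\Psi_T]}N\le\frac1N\sum_{i\in F_j}\min\{2d_i,\tau\}+\frac{45\rho}{N^5}.
\]

Call the run \emph{good} if no token of $F_j$ is alive after $T$ iterations, and either $r=\infty$ or $d(j,O_T)\le r$. In a good run, Lemma~\ref{lem:basic} gives $\min\{d(j,O),\tau\}\le b_T=\Psi_T/N$. In every run, $d(j,O)\le5\rho$. It remains to bound the probability that the run is not good.

A token of $F_j$ survives with probability $(1-N\eta)^T\le e^{-N}$. Now suppose that $r<\infty$, fix $M$ initial tokens within distance $r$ of $j$, and consider the first $N^6$ iterations. The expected fraction of these tokens that is removed is at most $N^6\cdot N\eta=N^{-2}$. So more than half are removed with probability at most $2N^{-2}$. Whenever at least half are alive, \eqref{eq:fire} shows that one of them fires with conditional probability at least
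\[
\frac M2\,\eta-\binom{M/2}{2}6\eta^2\ge\frac{M\eta}4=\frac1{4N^3}.
\]
Hence none of them fires with probability at most $2N^{-2}+e^{-N^3/4}$. The total error is at most
\[
45\rho N^{-5}+5\rho\bigl(Ne^{-N}+2N^{-2}+e^{-N^3/4}\bigr)\le15\rho N^{-2}.\qedhere
\]
\end{proof}

For clients of types 1 and 2, part (b) of Theorem~\ref{thm:round} now follows from \eqref{eq:two} and Lemma~\ref{lem:types}.

\subsection{Handling type-3 clients}

Let $j$ be of type 3 with representative $u$, and let $u'$ be the nearest other representative to $u$. Write $h=h_u$ and $D=D_u$. By Claim~\ref{clm:radius}, $d(j,u)\le3\eps D$ and $\rho_z(j)\le R_j\le6D$. For a vector $w$, put $V_w=\sum_{f\in B_u}w_fd(j,f)$, so that $\E[V_z]=V_y$. Claim~\ref{clm:copy} gives $V_y+h(D/2-3\eps D)\le(1+5\eps)c_j$, and hence
\begin{equation}\label{eq:budget}
2V_y+hD\le(2+O(\eps))c_j.
\end{equation}

If $u$ is not reduced, then $z(B_u)=1$, and \eqref{eq:two} gives $\E[d(j,O)\mid z]\le(2+\eps)V_z$.

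If $u$ is reduced, then $z(B_u)=3/4$. Put $\tau=(1+3\eps)D\ge d(j,u')$, so that
\[
d(j,O)\le\min\{d(j,O),\tau\}+d(u',O).
\]
The sum in Lemma~\ref{lem:cost} can only grow if we replace $F_j$ by $N$ tokens that include all tokens of $B_u$. Applying also \eqref{eq:two} to $u'$, we get
\[
\E[d(j,O)\mid z]\le2V_z+\tau/4+O(\eps D)+3\cost_z(u').
\]

We claim that $\E[\cost_z(u')\mid u\text{ is reduced}]=O(\eps D)$. Recall that $D_{u'}\le D$ and $c_{u'}\le\eps D/2$. If $u'$ is complete, the claim follows from \eqref{eq:complete}. If $u'$ is deficient, then $z(B_{u'})\le1$. Assign $u'$ according to $z$ on $B_{u'}$, and assign the remainder within distance $3D/2$. Since $y'\le2y$,
\[
\E[\cost_z(u')\mid y']\le2c_{u'}+\tfrac32D\bigl(1-y'(B_{u'})\bigr).
\]
The last bracket is less than $\eps$ unless $u'$ is reduced, so the claim follows from \eqref{eq:both}.

As $u$ is reduced with probability $4h$, we conclude from \eqref{eq:budget} that
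\[
\E[d(j,O)]\le(2+\eps)V_y+4h\bigl(D/4+O(\eps D)\bigr)\le(2+O(\eps))c_j.
\]
This completes the proof of Theorem~\ref{thm:round}.

\section{Matching lower bounds}\label{sec:lower}

\subsection{Integrality gap for disjoint groups}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $q\ge2$ divide $s$, and take $s$ stars with $s$ leaves each. All vertices are facilities, and the leaves are clients. A center is at distance $1$ from its leaves, and all other pairs of distinct vertices are at distance $2$. The centers form a group with upper bound $s/q$. The leaves of each star form a group with upper bound $s-s/q$. Let $k$ be the sum of these bounds. Opening each center to the extent $1/q$ and each leaf to the extent $1-1/q$ costs $s^2/q$.

Consider an integral solution with violation at most $\sigma=n^{1/3}=o(s)$. At least $s-s/q-\sigma$ stars have a closed center. Each of them has at least $s/q-\sigma$ closed leaves, which pay at least $2$ each. The resulting lower bound on the gap tends to $2(1-1/q)$ as $s\to\infty$, and $q$ is arbitrary.
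\end{proof}

\subsection{NP-hardness for two partitions}

An instance of Label Cover consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U,\Sigma_V$, and a map $\pi_e:\Sigma_U\to\Sigma_V$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. For every $\gamma>0$ there are alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges~\cite{ALMSS,Raz,Feige}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $\gamma<\eps^2/32$, and let $r$ be the degree of the vertices in $V$. For an integer $\sigma$ to be fixed below, replace the instance by $\sigma$ disjoint copies. This preserves its value and ensures $|U|\ge\sigma$. Put $H=\sigma\lceil4|\Sigma_V|(r+1)/\eps\rceil$.

\emph{The metric.} Create a facility $(u,a)$, called a center, for each $u\in U$ and $a\in\Sigma_U$. For each edge $e=(u,v)$ and each $t\in\Sigma_V$, create a set $L_{e,t}$ of $H$ leaves. Each leaf is both a client and a facility. The leaves of $L_{e,t}$ are at distance $1$ from the centers $(u,a)$ with $\pi_e(a)=t$. All other distances between distinct centers and leaves are $2$.

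A \emph{site} is a location with one client and several facilities, at distance $2H|E|$ from every other location. For each $v\in V$, create $H$ sites, each with one facility for every $t\in\Sigma_V$. Let $X^0_{v,t}$ be the set of the $H$ facilities for $t$. For each $v$, $t$ and $l\in\{1,\dots,r\}$, create $H$ further sites, each with an \emph{on} facility and an \emph{off} facility. Let $X^l_{v,t}$ and $Y^l_{v,t}$ be the sets of these on and off facilities.

The number of points is at most $\sigma^2P$, where the integer $P$ is polynomial in the size of the original instance and does not depend on $\sigma$. We choose $\sigma=P$, so that $n^{1/3}\le\sigma$.

\emph{The quotas.} The centers form a group with upper bound $|U|$. Let $e_1,\dots,e_r$ be the edges at $v$. For all $v$, $t$ and $l\ge1$, the sets
\[
X^{l-1}_{v,t}\cup Y^l_{v,t}\qquad\text{and}\qquad X^l_{v,t}\cup L_{e_l,t}
\]
are groups with upper bound $H$. The groups of the first form and the group of centers are pairwise disjoint, and so are the groups of the second form. Thus $\Delta=2$. We set $k=|F|$.

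\emph{Completeness.} Given a labeling $\lambda$, open the centers $(u,\lambda(u))$. For $t=\lambda(v)$, open all the sets $X^l_{v,t}$. For $t\ne\lambda(v)$, open all the sets $Y^l_{v,t}$ and $L_{e_l,t}$. All quotas hold, and every site has an open facility. If $\lambda$ satisfies every edge, each closed leaf pays $1$, so the cost is $H|E|$.

\emph{Soundness.} Suppose that $O$ violates each quota by at most $\sigma$ and costs at most $(2-\eps)H|E|$. Then every site has an open facility. Put $x^l_{v,t}=|O\cap X^l_{v,t}|$. The groups of the first form give $x^l_{v,t}\ge x^{l-1}_{v,t}-\sigma$. The groups of the second form then show that, for each edge $e$ at $v$, at least $x^0_{v,t}-(r+1)\sigma$ leaves of $L_{e,t}$ are closed.

Since $\sum_tx^0_{v,t}\ge H$, there is a probability distribution $p_v$ on $\Sigma_V$ with $x^0_{v,t}\ge Hp_v(t)$. For $e=(u,v)$, call $(e,t)$ \emph{served} if some center $(u,a)\in O$ has $\pi_e(a)=t$. Let $\theta$ be the probability that $(e,t)$ is served when $e$ is uniform and $t\sim p_v$. A closed leaf pays at least $1$, and at least $2$ if its pair is not served. The cost of $O$ is therefore at least
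\[
(2-\theta)H|E|-2|\Sigma_V|(r+1)\sigma|E|\ge(2-\theta-\eps/2)H|E|,
\]
so $\theta\ge\eps/2$.

At most $2|U|$ centers are open. Hence at most an $\eps/4$ fraction of $U$ has more than $8/\eps$ open centers, and by regularity these vertices meet at most an $\eps/4$ fraction of the edges. Label each $v$ according to $p_v$, and each $u$ by a uniformly random open center, if it has one. The expected fraction of satisfied edges is at least $(\eps/4)(\eps/8)>\gamma$. So such a set $O$ exists in the satisfiable case and does not exist in the other case.
\end{proof}

\appendix
\section{Opening at most $k$ facilities}\label{sec:k}

We prove Theorem~\ref{thm:alg} by the reduction of Li and Svensson~\cite{LS}. Only its last step must change to respect the quotas, but we give the whole argument.

Let $A$ consist of the incidence vectors of the groups, divided by $2\Delta$, and the all-ones row, divided by $2$. Applied to an optimal LP solution, Theorem~\ref{thm:round} opens at most $k+\kappa$ facilities and violates each quota by at most $\kappa\Delta$, where $\kappa=\lceil2K\rceil\ge1$. Fix an optimal solution $O^*$, and put $\ell_f=d(f,O^*)$ and $t=18\kappa/\eps$. There are $n^{O(t)}$ possibilities for the guesses below. We try them all, and return the cheapest solution that has at most $k$ facilities and violation at most $4\kappa\Delta$.

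\subsection{Reduction to a sparse instance}

Call $f$ \emph{dense} if $\ell_f\cdot|\{j\in C:d(j,f)<\ell_f/3\}|>\opt/t$. While a dense facility $f$ remains, delete all facilities at distance less than $\ell_f$ from it. This deletes $f$ and no member of $O^*$.

If $f'$ is chosen after $f$, then $\ell_f\le d(f,f')$ and $\ell_{f'}\le2d(f,f')$, so their two sets of clients are disjoint. Each such set pays more than $2\opt/(3t)$ in $O^*$. There are therefore at most $3t/2$ steps, and we guess them. From now on no facility is dense.

\subsection{Solving the sparse instance}

By repeating the rounding, with high probability we find a set of cost at most $(2+2\eps)\opt$. While it has more than $k$ facilities, remove the one whose removal is cheapest. If each removal costs at most $\eps\opt/\kappa$, we obtain cost at most $(2+3\eps)\opt$ and violation at most $\kappa\Delta+\kappa$.

Otherwise, let $O$ be the set just before the first more expensive removal; we guess this moment. Then $|O|>k$, the cost of $O$ is at most $3\opt$, and every removal costs more than $\eps\opt/\kappa$. For $f\in O$, put $L_f=d(f,O\setminus\{f\})$, and let $W_f$ be the total cost of the clients served by $f$. Call $f$ \emph{determined} if $\ell_f<L_f/9$.

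Removing $f$ costs at most $L_f$ for each of its clients. Suppose that $f$ is not determined. As $f$ is not dense, its clients at distance less than $\ell_f/3$ contribute at most $9\opt/t$. Its other clients are at distance at least $L_f/27$, and contribute at most $27W_f$. Hence $W_f>\eps\opt/(54\kappa)$, and only $O(t)$ facilities are not determined.

For determined $f$, put
\[
Z_f=\{g\in F:d(f,g)<L_f/9\},\qquad C_f=\{j\in C:d(f,j)<L_f/3\}.
\]
The sets $Z_f$ are pairwise disjoint, and so are the sets $C_f$. Each $Z_f$ contains some $f^*\in O^*$. Let $V$ be $O^*$ without these facilities $f^*$. Since $|O^*|\le k<|O|$, we have $|V|=O(t)$. We guess $V$ and the set of facilities that are not determined.

It remains to choose one facility $g_f\in Z_f\setminus V$ for each determined $f$. Together with $V$, this gives $|O^*|\le k$ facilities. By linear programming, find laws for the $g_f$ that meet all quotas in expectation and minimize
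\[
\sum_f\sum_{j\in C_f}\E\bigl[d(j,V\cup\{g_f\})\bigr].
\]
The choice $g_f=f^*$ is feasible. A client of $C_f$ is within distance $4L_f/9$ of $f^*$, and at distance at least $5L_f/9$ from every other member of $O^*\setminus V$. So the value of this program is at most what the clients of $\bigcup_fC_f$ pay in $O^*$.

Any other client is served in $O^*$ either by $V$, or by some $f^*$ with $d(j,f)\ge L_f/3$. In the second case,
\[
d(j,g_f)\le d(j,f)+L_f/9\le2\bigl(d(j,f)-L_f/9\bigr)\le2d(j,f^*).
\]
Sample the $g_f$ by Lemma~\ref{lem:sample}, applied to their group incidence vectors, with $\beta=\Delta$ and $\chi=Q=1$. Each quota is violated by at most $4\Delta$, and the expected cost is at most $2\opt$. Repetition gives cost at most $(2+\eps)\opt$ with high probability. Rescaling $\eps$ completes the proof of Theorem~\ref{thm:alg}.

\end{document}
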